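\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\off}{\mathit{off}}
\newcommand{\per}{\mathit{per}}
\newcommand{\link}[1]{\rightsquigarrow_{#1}}

\begin{document}

\pagestyle{plain}

\title{Optimal Termination Conditions for One Binary Clause in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Non-termination analysers for logic programs apply sufficient criteria, such as that of neutral arguments, to binary clauses. We determine the cost of an exact answer for one such clause. A moded query is an atom in which some variables, the inputs, stand for arbitrary ground terms. If no variable of the query is repeated, then deciding whether some choice of inputs yields an infinite SLD-derivation is P-complete. In particular, the terminating groundness modes of any binary clause can be described exactly in polynomial time. By contrast, deciding whether a derivation lasts $N$ steps, with $N$ in binary, is EXPTIME-complete. If input variables may be repeated, then termination itself becomes EXPTIME-complete; with arbitrary repetitions it is known to be undecidable. Finally, over rational trees, that is, without the occur check, the problem without repetitions is polynomial-time equivalent to solving mean-payoff games.
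\end{abstract}

\section*{Contents}
\begin{enumerate}
\item Introduction
\item Preliminaries
\item The Two Closures of a Binary Clause
\item Computing the One-Sided Closure
\item Moded Queries with Infinite Derivations
\item Lower Bounds
\item Examples
\item Related Works
\item Conclusion
\item Bibliography
\item Proofs
\end{enumerate}

\section{Introduction}

A termination condition tells which arguments of a call should be ground for the call to terminate. It is \emph{optimal} if every mode that it rejects contains a looping query. Payet and Mesnard \cite{PM02} generalized the lifting lemma in order to produce such queries at compile time. Their analyser \cite{PM06} unfolds a program into binary clauses $p(\cdots)\leftarrow p(\cdots)$ and applies to each of them a test based on \emph{neutral arguments}. The test is only sufficient: they observe that it misses $p(x,x)\leftarrow p(f(x),f(x))$. So, even for one clause, optimality is established only when an incomplete termination analysis and an incomplete non-termination analysis happen to meet.

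We ask what the exact answer costs for one binary clause. Call an atom \emph{linear} if no variable occurs twice in it. The following has been known for over thirty years.

\begin{theorem}[\cite{Dev90,DLR93}]\label{th-known}
Whether an atomic query loops w.r.t.\ one binary clause is decidable for linear queries, and undecidable for arbitrary queries.
\end{theorem}

There are two obstacles to an efficient procedure. The first is that unfolding the clause takes too long.

\begin{example}\label{ex-exp}
With the clause
\[p(f(z^k,\cdots f(z^2,f(z^1,b))\cdots))\leftarrow
  p(f(\cdots f(f(a,z^1),z^2)\cdots,z^k))\;,\]
where $z^1,\dots,z^k$ are variables, the query $p(x)$ fails after exactly $2^k$ steps (see Section~\ref{sect-links}). \qed
\end{example}

The weighted graphs of Devienne \cite{Dev90} describe a derivation far from its starting point without unfolding it. The second obstacle is that the query is located at the starting point.

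\begin{example}\label{ex-run}
Let $c$ be $p(x,f(y))\leftarrow p(y,y)$. After one step, the first argument is shared with the second, which is instantiated forever. At the start it is unconstrained, and $p(a,z)$ loops. \qed
\end{example}

In general this initial phase is exponentially long, and an equality that arises late can propagate back to the query. Our main technical result is an exact description of all the equalities that a derivation enforces, initial phase included, computed in polynomial time.

As in \cite{SDV09}, a \emph{moded query} is a pair $(Q,I)$ where $Q$ is an atom and $I\subseteq Var(Q)$ is a set of \emph{input variables}. It \emph{loops} if $Q\gamma$ has an infinite derivation for some substitution $\gamma$ of finite ground terms for the variables of $I$. Otherwise it \emph{terminates}. Ordinary queries are the case $I=\emptyset$. A \emph{mode} is the case where the arguments of $Q$ are distinct variables; we then identify $I$ with a set of argument positions.

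\begin{theorem}\label{th-main}
Given a binary clause $c$ and a moded query $(Q,I)$, deciding whether $(Q,I)$ loops w.r.t.\ $c$ is
\begin{enumerate}
\item P-complete if $Q$ is linear;
\item EXPTIME-complete if the variables of $I$, and no others, may be repeated in $Q$. One input variable with two occurrences suffices for hardness.
\end{enumerate}
\end{theorem}

No restriction is placed on the clause. Together with Theorem~\ref{th-known}, this classifies the problem by the kind of variable that the query may repeat. It also solves termination inference for one clause, for all modes at once.

\begin{corollary}\label{cor-modes}
Given a binary clause, one can in polynomial time either establish that no query loops, or compute a set $J$ of argument positions such that a mode $I$ terminates if and only if $I\cap J\neq\emptyset$.
\end{corollary}

Our algorithm decides whether a derivation stops without finding out when. As P differs from EXPTIME, the next result shows that this is unavoidable.

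\begin{theorem}\label{th-steps}
Given a binary clause and an integer $N$ in binary, deciding whether the derivation of the most general query has at least $N$ steps is EXPTIME-complete. It remains hard for clauses w.r.t.\ which no query loops.
\end{theorem}

The algorithm relies on the occur check, which many Prolog systems omit. When unification is performed over rational trees \cite{Col82}, the problem turns out to be a well-known one from the theory of games.

\begin{theorem}\label{th-rational}
Over rational trees, deciding whether a linear moded query loops w.r.t.\ a binary clause is equivalent, under polynomial-time Turing reductions, to deciding the winner of a mean-payoff game. The same holds for linear queries without input variables, and for modes. Item~2 of Theorem~\ref{th-main} also holds over rational trees.
\end{theorem}

Polynomial-time algorithms for mean-payoff games were announced in late 2026; see \cite[Theorem~1]{Comin26}, where the first one is credited to OpenAI. Granting these preprints, the linear case is in P over rational trees too. None of our proofs uses them.

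Section~\ref{sect-prelim} fixes the notation. Section~\ref{sect-closures} associates two equivalence relations with a clause, and Section~\ref{sect-computing} computes the one that accounts for the initial phase. The upper bounds are derived in Section~\ref{sect-queries} and the lower bounds in Section~\ref{sect-lower}. Examples and a comparison with earlier work follow. Three proofs are deferred to the appendices.

\section{Preliminaries}\label{sect-prelim}

We use the terminology of \cite{Apt97} and treat relation symbols as function symbols. The language contains two constants $a$ and $b$, a binary symbol and the list constructors. The subtree of $t$ at position $\pi$ is written $t|_\pi$. A \emph{binary clause} has the form $H\leftarrow B$, where $H$ and $B$ are atoms with the same relation symbol $p$. Clauses may be given as directed acyclic graphs. Queries are written out as terms, and integers are written in binary.

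\paragraph{Unification.}
A \emph{term graph} is a set of nodes, some of which are \emph{labelled}: they carry a function symbol and a list of children of the corresponding length. The \emph{unfolding} of a node is the possibly infinite tree obtained by following children, with the unlabelled nodes read as variables.

The \emph{closure} of a set of pairs of nodes is the least equivalence relation that contains it and is closed under \emph{decomposition}: if two nodes with the same label are equivalent, then so are their $k$-th children, for each $k$. A \emph{clash} is a pair of equivalent labelled nodes with different labels. If there is no clash, then the classes form a term graph, the \emph{quotient}.

Represent a finite system of equations by pairs of nodes in a finite acyclic term graph that has one node per variable. The following facts are classical \cite{Huet76,PW78}. Every solution, in arbitrary trees, gives equal values to the nodes identified by the closure. There is a solution in rational trees iff the closure has no clash. There is one in finite trees iff, in addition, the quotient is acyclic.

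\paragraph{Derivations.}
For a term $t$ and an integer $i$, let $t_i$ be the result of renaming each variable $x$ of $t$ to a new variable $x_i$. For $c=H\leftarrow B$, put
\[E_m:=\{B_i=H_{i+1}\mid 0\leq i<m\}\;.\]
The derivation of an atom $Q$ w.r.t.\ $c$ has at least $m+1$ steps iff $\{Q=H_0\}\cup E_m$ is solvable. Solutions are taken in finite trees unless we say that we work over rational trees. We call $c$ \emph{consistent} if every $E_m$ is solvable. If $c$ is not consistent, then no query loops.

\paragraph{Games.}
A \emph{mean-payoff game} is a finite directed graph without dead ends, with integer weights on the edges, whose vertices are divided between two players, Max and Min. From a given vertex, either Max has a positional strategy under which all reachable cycles have non-negative weight, or Min has one under which they all have negative weight \cite{EM79}. That player \emph{wins}, and MPG is the problem of deciding who wins.

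Solvability over $\ZZ$ of a finite system of inequalities
\begin{equation}\label{eq-maxatom}
t\leq\max(t_1+k_1,\dots,t_r+k_r)\;,
\end{equation}
with unknowns $t,t_1,\dots,t_r$, reduces to MPG in polynomial time \cite{MSS04,BNR08}. Indeed, add the inequalities $t\leq t$, let Min choose an inequality for the current unknown, and let Max choose one of its terms, earning $k_j$. The system is solvable iff Max wins from every vertex.

A \emph{countdown game} is a finite set of transitions $(s,d,s')$ between states, with integers $d>0$. In configuration $(s,e)$, Player~1 picks some $d\leq e$ that labels a transition from $s$. Player~2 picks such a transition $(s,d,s')$, and the game moves to $(s',e-d)$. Player~1 wins iff the counter reaches $0$. Deciding the winner from a given configuration is EXPTIME-complete \cite{JLS08}.

\section{The Two Closures of a Binary Clause}\label{sect-closures}

\subsection{Definitions}

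Fix $c=H\leftarrow B$. Let $V$ be the set of subterms of $H$ and $B$, these two included, and let $n:=|V|$. We make $V\times\ZZ$ a term graph: if $v=f(v^1,\dots,v^r)$, then the node $(v,i)$ has label $f$ and children $(v^1,i),\dots,(v^r,i)$. The node $\mu=(v,i)$ represents $v_i$. Its \emph{index} is $i$, and its \emph{shift} $\mu+s$ is $(v,i+s)$. The \emph{root pairs} are the pairs $((B,i),(H,i+1))$.

\begin{definition}[Closures]
The \emph{one-sided closure} $\approx$ is the closure of the root pairs in the graph $V\times\NN$. The \emph{two-sided closure} $\equiv$ is the closure of the root pairs in $V\times\ZZ$.
\end{definition}

\begin{lemma}\label{lem-shift}
\begin{enumerate}
\item If $\mu\approx\nu$, then $\mu+1\approx\nu+1$ and $\mu\equiv\nu$.
\item If $\mu\equiv\nu$, then $\mu+s\approx\nu+s$ for all large enough $s$.
\item The clause is consistent over rational trees iff $\equiv$ has no clash. It is consistent over finite trees iff, in addition, the quotient is acyclic. Both statements also hold for $\approx$.
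\end{enumerate}
\end{lemma}
\begin{proof}
Each pair of a closure has a finite derivation from root pairs, and derivations can be shifted. This gives items 1 and 2. The relation $\approx$ is the increasing union of the closures of the systems $E_m$, and a clash or a cycle is witnessed by finitely many pairs. This gives item~3 for $\approx$. By items 1 and 2, such witnesses transfer between $\approx$ and $\equiv$. \qed
\end{proof}

\subsection{The Weighted Graph}

This subsection recasts the weighted graphs of \cite{Dev90,DVB90} in the form that we need.

\begin{lemma}\label{lem-two}
One can compute in polynomial time a partition of $V$ into \emph{families}, an integer $\off(v)$ for each $v\in V$ and an integer $\per(F)\geq0$ for each family $F$, with the following property. Call $i+\off(v)$ the \emph{date} of $(v,i)$. Then $(u,i)\equiv(v,j)$ iff $u$ and $v$ are in the same family $F$ and the two dates differ by a multiple of $\per(F)$.
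\end{lemma}
\begin{proof}
See Appendix 1. \qed
\end{proof}

A family is \emph{free} if $\per(F)=0$ and \emph{periodic} otherwise. There is a clash iff some family contains two non-variable terms with different top symbols. Suppose that there is none.

\begin{definition}[Weighted Graph]
The vertices of the graph $\Gamma$ are the families. In each family $F$ that contains a non-variable term, choose one, say $v=f(v^1,\dots,v^r)$. The $k$-th edge from $F$ leads to the family of $v^k$ and has weight $\off(v^k)-\off(v)$.
\end{definition}

So, in the quotient of $\equiv$, passing to the $k$-th child means following the $k$-th edge and adding its weight to the date, modulo the period of the target. By decomposition, every successor of a periodic family is periodic.

\begin{example}[Example~\ref{ex-run} continued]
The families are $\{H,B\}$ and $F=\{x,y,f(y)\}$, both free. We may take $\off(B)=\off(y)=1$ and the other offsets $0$. There is a loop of weight $1$ at $F$. We have $(x,i)\equiv(f(y),i)$ for all $i$, but $(x,i)\approx(f(y),i)$ only for $i\geq1$. \qed
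\end{example}

\begin{lemma}\label{lem-sign}
The quotient of $\equiv$ is acyclic iff no periodic family lies on a cycle of $\Gamma$ and, in each strongly connected component of $\Gamma$, the cycles all have positive weight or all have negative weight.
\end{lemma}
\begin{proof}
A closed walk through a periodic family $F$, repeated $\per(F)$ times, lifts to a cycle of the quotient. So does a closed walk of weight $0$. If a component has cycles of both signs, then one of its vertices lies on closed walks of weights $w>0$ and $-w'<0$. Taking $w'$ copies of the first and $w$ copies of the second gives weight $0$.

Conversely, a cycle of the quotient projects to a closed walk inside one component. If its families are free, then the walk has weight $0$. \qed
\end{proof}

These conditions can be checked by computing minimum and maximum cycle means. Hence consistency is decidable in polynomial time, over either kind of trees.

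\section{Computing the One-Sided Closure}\label{sect-computing}

\subsection{Solved Forms}

For a finite set $G$ of pairs of nodes of $V\times\NN$, let $\sim_G$ be the least equivalence relation that contains $(\mu+s,\nu+s)$ for all $(\mu,\nu)\in G$ and $s\geq0$. Fix a linear order on $V$ in which the non-variable terms precede the variables.

\begin{definition}[Solved Form]
The set $G$ is a \emph{solved form} of $\sim_G$ if each of its pairs $((v,i),(u,j))$ satisfies either $u<v$, or $u=v$ and $j<i$, and if each $v\in V$ occurs on the left of at most one pair.
\end{definition}

Read such a pair as the rewrite rule $(v,i+s)\to(u,j+s)$ for $s\geq0$. Rewriting is deterministic and terminating, so two nodes are equivalent iff they have the same normal form. Normal forms are computable in polynomial time: there are fewer than $n$ steps with $u<v$, and the final steps with $u=v$ amount to one division. By the choice of the order, a class contains a labelled node iff its normal form is labelled.

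\begin{lemma}\label{lem-solved}
From $G$ one can compute a solved form of $\sim_G$ in polynomial time. If the indices in $G$ are at most $K$, then those in the solved form are at most $3^nK$.
\end{lemma}
\begin{proof}
See Appendix 1. \qed
\end{proof}

\subsection{Finite Trees}

One could try to compute $\approx$ by alternating Lemma~\ref{lem-solved} with decomposition. Along a negative cycle of $\Gamma$, however, each round may lower an exponentially large index by just one. We avoid this by approximating $\approx$ from below in the positive components and from above in the negative ones.

\begin{proposition}\label{prop-finite}
If $c$ is consistent over finite trees, then a solved form of $\approx$ exists and can be computed in polynomial time.
\end{proposition}
\begin{proof}
Call a pair of nodes of $V\times\NN$ \emph{elementary} if it is a root pair or consists of the $k$-th children of two $\approx$-equivalent labelled nodes. The equivalence relation generated by the elementary pairs is contained in $\approx$ and is closed under decomposition. So it equals $\approx$.

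\medskip\noindent\emph{Step 1: equations for the free families.}
Write $v@t$ for the node $(v,t-\off(v))$, of date $t$. For distinct $u,v$ in the same free family, let $T(u,v)$ be the least $t$ such that $u@t$ and $v@t$ have non-negative indices and $u@t\approx v@t$. By Lemma~\ref{lem-shift}, this \emph{threshold} is a well-defined integer, and $u@t\approx v@t$ for every $t\geq T(u,v)$. The thresholds determine $\approx$ on the free families.

Let $T_0(u,v)$ be the least date of an elementary pair between $u$ and $v$, or $+\infty$ if there is none. Every predecessor of a free family is free. Hence $T_0(u,v)$ is the minimum of the following numbers:
\begin{itemize}
\item $\off(B)$, if $\{u,v\}=\{B,H\}$;
\item $T(s,s')+w$, whenever $s$ and $s'$ belong to one family and have $k$-th arguments $u$ and $v$, where $w$ is the weight of the $k$-th edge from that family.
\end{itemize}
A chain of elementary pairs from $u@t$ to $v@t$ stays in the same family and at the same date, and elementary pairs remain elementary at later dates. Therefore
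\begin{equation}\label{eq-bottleneck}
T(u,v)=\min_{u=u_0,\dots,u_r=v}\ \max_{0\leq j<r}T_0(u_j,u_{j+1})\;,
\end{equation}
where the minimum ranges over sequences of distinct members of the family.

\medskip\noindent\emph{Step 2: solving the equations.}
We treat the strongly connected components of $\Gamma$ that consist of free families, predecessors first. Let $C$ be one of them. The thresholds of its families form an integer vector $T$ with at most $n^2$ coordinates. Once the earlier thresholds are replaced by their values, Step~1 says that $T=\Phi(T)$ for a monotone map $\Phi$ on vectors over $\ZZ\cup\{\pm\infty\}$.

Each coordinate $\Phi(X)_q$ is built with $\min$ and $\max$ from constants and from terms $X_{q'}+w$. Here $w$ is the weight of an edge of $C$ from the family of $q'$ to the family of $q$. The map $\Phi$ can be evaluated in polynomial time, using the Floyd--Warshall algorithm for~(\ref{eq-bottleneck}). We claim that
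\begin{equation}\label{eq-iterate}
T=\begin{cases}
\Phi^{n^2}(+\infty,\dots,+\infty)&\text{if all cycles of $C$ are positive,}\\
\Phi^{n^2}(-\infty,\dots,-\infty)&\text{if all cycles of $C$ are negative.}
\end{cases}
\end{equation}
By Lemma~\ref{lem-sign}, one of the two cases applies.

In the first case, all iterates are at least $T$, by monotonicity. For the purpose of the proof, write each $\Phi(X)_q$ as a minimum of maxima, and choose a maximum whose value at $X=T$ is $T_q$. Its constants are at most $T_q$, and each of its terms $X_{q'}+w$ satisfies $T_{q'}+w\leq T_q$. Draw an arc from $q'$ to $q$ for each such term. As $T$ is finite, summing along a cycle of arcs would give a closed walk of $C$ of weight at most $0$. So the arcs form an acyclic graph. By induction on $j$, the $j$-th iterate is at most $T_q$ in coordinate $q$ whenever all paths of arcs ending in $q$ have fewer than $j$ arcs. This proves the first case.

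In the second case, all iterates are at most $T$. By distributivity, write $\Phi(X)_q$ as a maximum of minima, and choose a minimum whose value at $T$ is $T_q$. Now its constants are at least $T_q$, and its terms satisfy $T_{q'}+w\geq T_q$. A cycle of arcs would give a closed walk of weight at least $0$. So the arcs are again acyclic, and the same induction applies with the inequalities reversed. This proves~(\ref{eq-iterate}).

Every integer that occurs in these iterations is the sum of $\off(B)$ and at most $n^3$ weights. Hence all thresholds are obtained in polynomial time.

\medskip\noindent\emph{Step 3: the periodic families.}
Let $G_0$ consist of $((B,0),(H,1))$ and of all pairs $(u@T(u,v),v@T(u,v))$. Obtain $G_{r+1}$ by putting $G_r$ in solved form and adding, for each rule whose left side is labelled, the pairs of corresponding children of its two sides. All the relations $\sim_{G_r}$ are contained in $\approx$, and $\sim_{G_0}$ agrees with $\approx$ on the free families.

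Two labelled nodes that are equivalent for $\sim_{G_r}$ rewrite to their common normal form through labelled nodes only. So their corresponding children are equivalent for $\sim_{G_{r+1}}$. Consequently, if $\sim_{G_r}$ agrees with $\approx$ on all predecessors of a family $F$, then $\sim_{G_{r+1}}$ contains all elementary pairs in $F$ and agrees with $\approx$ on $F$.

No periodic family lies on a cycle, so $\sim_{G_n}$ equals $\approx$. By Lemma~\ref{lem-solved}, each round adds $O(n)$ bits to the indices and leaves at most $n$ rules to decompose. A last application of that lemma gives the result. \qed
\end{proof}

\subsection{Rational Trees}

Without the occur check, a component may have cycles of both signs, and periodic families may lie on cycles. Steps 2 and 3 both fail, and a different algorithm is needed.

\begin{proposition}\label{prop-rational}
If $c$ is consistent over rational trees, then a solved form of $\approx$ exists and can be computed in polynomial time with an oracle for MPG.
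\end{proposition}
\begin{proof}
See Appendix 2. \qed
\end{proof}

\section{Moded Queries with Infinite Derivations}\label{sect-queries}

The first two subsections apply to both kinds of trees. In them, $c$ is consistent and $M$ denotes the quotient of $\approx$.

\subsection{An Exact Criterion}

\begin{definition}[Limit Tree]
The \emph{limit tree} $\tau$ of $c$ is the unfolding in $M$ of the class of $(H,0)$. A position $\pi$ of an atom $Q$ is \emph{reached} if it is a position of $\tau$, and $Q$ and $\tau$ carry the same symbol at every proper prefix of $\pi$.
\end{definition}

\begin{proposition}\label{prop-criterion}
Suppose that no variable outside $I$ is repeated in $Q$. Then $(Q,I)$ loops iff the following conditions hold:
\begin{itemize}
\item \textup{\textbf{(L1)}} there is no reached position at which $Q$ and $\tau$ carry two different function symbols;
\item \textup{\textbf{(L2)}} $\tau|_\pi$ is finite for each reached $\pi$ such that $Q|_\pi\in I$;
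\item \textup{\textbf{(L3)}} the system $S$ of the equations $Q|_\pi=\tau|_\pi$, for the reached $\pi$ such that $Q|_\pi\in I$ or $\tau|_\pi$ is a variable, is solvable in finite trees.
\end{itemize}
\end{proposition}
\begin{proof}
None of the positions used in $S$ is a prefix of another. So a variable of $Q$ outside $I$ occurs at most once in $S$.

($\Rightarrow$) Suppose that $Q\gamma$ loops, and let $D$ exceed the length of all positions of $Q\gamma$. Choose a representative in each class of $M$, labelled if possible. Take $m$ so large that the closure of $E_m$ identifies each of the following nodes with its own representative: $(H,0)$, and the children of the representatives of the classes at depth at most $D$ in $\tau$.

Let $\zeta$ solve $\{Q\gamma=H_0\}\cup E_m$, and give each of these classes the value of its representative. For each position $\pi$ of $\tau$ of length at most $D$, the subtree of $Q\gamma\zeta$ at $\pi$ exists and is the value of the class at $\pi$. If that class is labelled, then the subtree begins with its label. This gives (L1). If $\pi$ is reached and $Q|_\pi\in I$, then $Q\gamma\zeta$ has no position of length $D$ below $\pi$. Hence neither has $\tau$, which gives (L2).

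Together with $\gamma$ and $\zeta$, the values of the classes solve $S$. To obtain a solution in finite trees, replace by $a$ the subtrees at depth $D$ in the value of each variable of $\tau$. The equations with $Q|_\pi\in I$ are unaffected, because they involve only subterms of $Q\gamma$. In any other equation, the new value of $\tau|_\pi$ is still an instance of the linear term $(Q\gamma)|_\pi$, whose variables occur nowhere else in $S$. This gives (L3).

($\Leftarrow$) Let $\delta$ solve $S$ in finite ground terms. Extend it by the value $a$ to the remaining variables of $Q$ and unlabelled classes of $M$. Let $\gamma$ be its restriction to $I$, and choose $D$ as above. By (L1) and the definition of $S$, the tree $\tau\delta$ carries the same symbol as $Q\gamma$ at every non-variable position of $Q\gamma$.

Fix $m$. Let $U$ be the finite set of the classes that contain a node of index at most $m$ or occur at depth at most $D$ in $\tau$. Assign values to classes as follows:
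\begin{itemize}
\item an unlabelled class has its value under $\delta$;
\item a labelled class outside $U$ has the value $a$;
\item a class in $U$ with label $f$ has the value obtained by applying $f$ to the values of its children.
\end{itemize}
As $U$ is finite, this defines rational trees, which are finite if $M$ is acyclic. Give $x_i$ the value of the class of $(x,i)$. Then, for $i\leq m$, every $v_i$ has the value of the class of $(v,i)$, so $E_m$ is solved. The value of $H_0$ agrees with $\tau\delta$ down to depth $D$. Since $Q\gamma$ is linear, that value is an instance of $Q\gamma$. As $m$ was arbitrary, $Q\gamma$ loops. \qed
\end{proof}

\subsection{Finite Subtrees of the Limit Tree}

\begin{lemma}\label{lem-finite}
Given a solved form of $\approx$ and a node $\mu$, one can decide in polynomial time whether the unfolding of the class of $\mu$ is finite. If it is, then the part of $M$ reachable from that class can be built in exponential time.
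\end{lemma}
\begin{proof}
If the class of $(v,i)$ is labelled, then so is that of $(v,i+1)$. Let $\ell_v$ be the least such $i$, if there is one. Let $K$ bound the indices in the solved form. Rewriting $(v,\ell_v)$ reaches a labelled node in fewer than $n$ steps, and the same steps apply to $(v,nK)$. So $\ell_v\leq nK$, and $\ell_v$ is found by binary search.

Let $(f(u^1,\dots,u^r),\ell_v+w_v)$ be the normal form of $(v,\ell_v)$. Define \emph{moves}
\[(v,i)\longrightarrow(u^k,i+w_v)\qquad\text{for } i\geq\ell_v \text{ and } 1\leq k\leq r\;.\]
The $k$-th move leads from a node to a member of the $k$-th child of its class. By K\"onig's lemma, the unfolding is infinite iff there is an infinite run of moves from $\mu$. Moves are monotone: a run remains possible if its initial index is increased. Call a part of a run a \emph{cycle} if it leads from some $(u,i)$ to some $(u,i')$ in at least one move, and call $i'-i$ its effect.

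We claim that there is an infinite run iff some run of at most $n$ moves ends with a cycle of non-negative effect. Such a cycle can be repeated forever. Conversely, follow an infinite run and delete each cycle as it closes, as long as its effect is negative. By monotonicity, what remains is a run. This cannot go on forever, since the indices of the original run would become negative. When the first cycle of non-negative effect closes, the remaining run has at most $n$ moves.

By monotonicity again, the greatest index with which each $u$ is reached in exactly $j$ moves can be computed from the same data for $j-1$ moves. For each $u$, compute the greatest index $h$ with which it is reached from $\mu$ in fewer than $n$ moves. Then test whether a run of $1$ to $n$ moves leads from $(u,h)$ to some $(u,h')$ with $h'\geq h$. This decides the question.

If there is no infinite run, then all cycles in runs from $\mu$ have negative effect. Deleting them shows that no index reached exceeds that of $\mu$ by more than $n\max_v|w_v|$. So the reachable nodes can be listed and normalized in exponential time. \qed
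\end{proof}

\subsection{Upper Bounds}

\begin{proof}[of the upper bounds in Theorems~\ref{th-main} and~\ref{th-rational}]
First test consistency. If $c$ is consistent, compute a solved form of $\approx$ by Proposition~\ref{prop-finite} or~\ref{prop-rational}. Traverse $Q$ from its root, using the moves above to find a node in the class at each reached position. The indices have polynomial length. Normal forms give the labels of these classes and tell which of them are equal. This decides (L1), and Lemma~\ref{lem-finite} decides (L2).

If $Q$ is linear, then an equation of $S$ whose left side is an input variable can be dropped, as that variable occurs nowhere else. The remaining system has polynomial size, so (L3) is decided by ordinary unification.

If input variables are repeated, then Lemma~\ref{lem-finite} provides a term graph of exponential size for $S$, and unification takes time polynomial in that size. Over rational trees, the oracle calls are answered in exponential time by trying all positional strategies. \qed
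\end{proof}

\begin{proof}[of Corollary~\ref{cor-modes}]
If $c$ is consistent, let $J$ be the set of the argument positions $j$ for which $\tau|_j$ is infinite. For a mode, (L1) and (L3) impose nothing, and (L2) says that $I\cap J=\emptyset$. \qed
\end{proof}

The result extends to any given candidate loop of an arbitrary program.

\begin{corollary}\label{cor-cycle}
Given definite clauses $c_1,\dots,c_r$ and a linear moded query, one can decide in polynomial time whether some choice of inputs yields an infinite left derivation, over finite trees, that uses $c_1,\dots,c_r$ cyclically from the first step on.
\end{corollary}
\begin{proof}
The body atom selected at each step depends only on the lengths of the bodies. If a pass through $c_1,\dots,c_r$, started on one atom, empties the query, then the answer is no. Otherwise, rename the clauses apart. Let $H$ be the head of $c_1$ and $B$ the leftmost body atom that remains after one pass. Let $\theta$ be an mgu of the equations between the heads of $c_2,\dots,c_r$ and the atoms selected for them.

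If $\theta$ does not exist, or $H$ and $B$ have different relation symbols, then the answer is no. Otherwise, each pass selects only the leftmost atom left by the previous pass and its descendants. So the passes are the derivation steps of $H\theta\leftarrow B\theta$. This clause can be computed in polynomial time as a directed acyclic graph, and Theorem~\ref{th-main} applies. \qed
\end{proof}

\section{Lower Bounds}\label{sect-lower}

Let $s$ and $t$ be terms and $z$ a new variable. The query $p(x,y)$ loops w.r.t.\ $p(z,z)\leftarrow p(s,t)$ iff $s$ and $t$ unify. As unification is P-complete \cite{DKM84}, this completes item~1 of Theorem~\ref{th-main}. The other lower bounds use two constructions.

\subsection{Long Delays}\label{sect-links}

\begin{definition}[Link]
For terms $s,t$ and an integer $D\geq1$, the \emph{link} $s\link{D}t$ stands for the equations $s_i=t_{i+D}$, where $i\geq0$.
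\end{definition}

\begin{lemma}\label{lem-links}
Given finitely many links and terms $e^1,\dots,e^k$, called \emph{ports}, one can build in polynomial time a binary clause with head $p(e^1,\dots,e^k,\dots)$ and the following property. For each $m$, a valuation of the indexed variables of the links and ports extends to a solution of $E_m$ iff it satisfies the link equations whose indices are at most $m$. This holds for finite, rational and arbitrary trees.
\end{lemma}
\begin{proof}
Replace $s\link{2D}t$ by $f(s,z)\link{D}f(z,t)$, where $z$ is new. The equations become $z_j=s_{j-D}$ for $D\leq j\leq m$, and $z_j=t_{j+D}$ for $0\leq j\leq m-D$. They are solvable in the $z_j$ iff $s_i=t_{i+2D}$ whenever $0\leq i\leq m-2D$. Similarly, for even $D\geq2$, replace $s\link{D+1}t$ by $s\link{1}z$ and $z\link{D}t$.

Each replacement adds a bounded number of symbols, and each link needs logarithmically many. We end with links $s^j\link{1}t^j$ for $1\leq j\leq q$. Take the clause
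\[p(e^1,\dots,e^k,t^1,\dots,t^q)\leftarrow p(z^1,\dots,z^k,s^1,\dots,s^q)\]
where $z^1,\dots,z^k$ are new variables. \qed
\end{proof}

Example~\ref{ex-exp} is the clause for $a\link{2^k}b$: its system $E_m$ is solvable iff $m<2^k$. In the queries below, final dots stand for distinct new variables. Such a query only constrains the ports, at index $0$.

\subsection{Horn Rules over the Natural Numbers}

Consider finitely many unary predicates over $\NN$ and finitely many rules
\[\rho:\qquad g^1(i)\wedge\dots\wedge g^r(i)\;\rightarrow\;g(i+w)\qquad(r\geq1,\ w\neq0)\;,\]
which apply whenever $i\geq0$ and $i+w\geq0$. As in \cite{DKM84}, we represent truth by the equality of two terms.

Take variables $y^{\rho,0},\dots,y^{\rho,r}$ for each rule, and $x^g,\bar x^g$ for each predicate. Define two lists $L^g=[x^g,\dots]$ and $R^g=[\bar x^g,\dots]$ of equal length as follows. Whenever $g$ is the predicate of the $j$-th premise of a rule $\rho$, append $y^{\rho,j-1}$ to $L^g$ and $y^{\rho,j}$ to $R^g$. For each rule $\rho$ as displayed, take the two links of delay $|w|$ that express
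\begin{equation}\label{eq-wires}
y^{\rho,0}_i=L^g_{i+w}\quad\text{and}\quad y^{\rho,r}_i=R^g_{i+w}\qquad(i\geq0,\ i+w\geq0)\;.
\end{equation}

\begin{lemma}\label{lem-horn}
\begin{enumerate}
\item In a solution of the equations~\textup{(\ref{eq-wires})} with indices at most $m$, the set of facts $g(i)$ such that $L^g_i=R^g_i$ is closed under the rule instances with indices at most $m$.
\item Let $W$ be a set of facts closed under the rules. Assign trees to all the $x^g_i$ and $\bar x^g_i$ so that $x^g_i=\bar x^g_i$ whenever $g(i)\in W$. This extends to a solution of~\textup{(\ref{eq-wires})} in arbitrary trees, with $L^g_i=R^g_i$ whenever $g(i)\in W$. If all rules have $w<0$ and the assigned trees are finite, then all values are finite.
\end{enumerate}
\end{lemma}
\begin{proof}
If the premises of $\rho$ hold at $i$, then $y^{\rho,0}_i=y^{\rho,1}_i=\dots=y^{\rho,r}_i$. This gives item~1.

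For item~2, consider $\rho$ and $i$. If $i+w<0$, give all the $y^{\rho,j}_i$ the value $a$. Otherwise, let $h$ be the least $j$ with $g^j(i)\notin W$, or $r$ if there is none. Put $y^{\rho,j}_i=L^g_{i+w}$ for $j<h$, and $y^{\rho,j}_i=R^g_{i+w}$ for $j\geq h$. No right side is a variable, so these definitions have a unique solution in trees, and it satisfies~(\ref{eq-wires}). If all $w$ are negative, then finiteness follows by induction on $i$.

Let $g'(i)\in W$. The first entries of $L^{g'}_i$ and $R^{g'}_i$ are equal. Two other corresponding entries $y^{\rho,j-1}_i$ and $y^{\rho,j}_i$ have the same definition unless $j=h$. In that case $g^h(i)=g'(i)$ is in $W$, so all premises of $\rho$ at $i$ are in $W$. The two entries are then $L^g_{i+w}$ and $R^g_{i+w}$, with $g(i+w)\in W$. By induction on $d$, simultaneously for all facts in $W$, the two lists agree down to depth $d$ for every $d$. \qed
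\end{proof}

\subsection{Countdown Games}

\begin{proof}[of hardness in item 2 of Theorem~\ref{th-main}, for both kinds of trees]
Take a countdown game and a configuration $(s_0,N)$ with $N\geq1$. Introduce a predicate $g_s$ for each state. Whenever $d$ labels a transition from $s$, take the rule
\[\bigwedge_{(s,d,s')\text{ a transition}}g_{s'}(i)\;\rightarrow\;g_s(i-d)\;.\]
Let $W$ be the set of facts derivable from the facts $g_s(N)$, for all states $s$. Then $g_s(i)\in W$ iff $i\leq N$ and Player~1 wins from $(s,N-i)$.

Let $L$ and $R$ be the lists of all the $L^{g_s}$ and of all the $R^{g_s}$, in the same order. Write $x,\bar x$ for the two variables of $g_{s_0}$. Add the links $u\link{N}L$ and $u'\link{N}R$, with $u,u'$ new, and apply Lemma~\ref{lem-links} with the ports $u,u',x,\bar x$. Let $Q:=p(v,v,a,b,\dots)$ and $I:=\{v\}$.

For $m\geq N$, the query forces $L_N=R_N$. If $g_{s_0}(0)\in W$, then item~1 of Lemma~\ref{lem-horn} gives $a=x_0=\bar x_0=b$, so $(Q,I)$ terminates. Otherwise, apply item~2 with the value $b$ for $\bar x_0$ and the value $a$ for all the other $x^g_i$ and $\bar x^g_i$. We obtain one solution of all the link equations in finite ground terms, with $u_0=u'_0$. Substituting this term for $v$ gives a looping query. So $(Q,I)$ terminates iff Player~1 wins. \qed
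\end{proof}

\begin{proof}[of Theorem~\ref{th-steps}]
The system $E_{N-1}$ has exponential size, which gives membership. For hardness, modify the preceding construction: identify $u'$ with $u$, use no ports, and add the links $x\link{N}a$, $\bar x\link{N}b$ and $a\link{N+1}b$. Besides~(\ref{eq-wires}), the equations with indices at most $N$ say exactly that $u_0=L_N=R_N$, $x_0=a$ and $\bar x_0=b$. As before, they are solvable iff Player~1 loses. So the most general query makes at least $N+1$ steps iff Player~1 loses. The last link makes $E_{N+1}$ unsolvable, so no query loops. \qed
\end{proof}

\subsection{Mean-Payoff Games}

\begin{proof}[of MPG-hardness in Theorem~\ref{th-rational}]
Take a game with $q$ vertices and initial vertex $v_0$. Replace each weight $w$ by $(q+1)w+1$. The weights are now non-zero, the non-negative simple cycles have become positive, and the negative ones are still negative. Let $K$ be $q$ times the largest absolute value of a weight.

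Introduce predicates $g_v$ for the vertices, $g_e$ for the edges, and $g_*$, with these rules:
\begin{itemize}
\item $g_{v'}(i)\rightarrow g_e(i-w)$, for each edge $e$ of weight $w$ with target $v'$;
\item $g_e(i)\rightarrow g_v(i)$, for each edge $e$ leaving a vertex $v$ of Max;
\item $\bigwedge_{e\text{ leaving }v}g_e(i)\rightarrow g_v(i)$, for each vertex $v$ of Min;
\item $g_{v_0}(i)\rightarrow g_*(i-K)$.
\end{itemize}
A rule that does not change the index is replaced by two rules, which add $1$ and then subtract $1$, through a new predicate. Let $W$ be the set of facts derivable from the facts $g_v(i)$ with $v$ a vertex and $i\geq2K$.

Then $g_*(0)\in W$ iff Max, starting from $v_0$ with credit $K$ and adding the weights of the edges played, can force the credit to reach at least $2K$ without having been negative. The weight of a path is that of a simple path, less than $K$ in absolute value, plus the weights of some simple cycles. So, under a winning positional strategy of Max, the credit stays positive and tends to infinity. Under one of Min, it stays below $2K$. Hence $g_*(0)\in W$ iff Max wins.

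For each vertex $v$, add the links $z^v\link{2K}L^{g_v}$ and $z^v\link{2K}R^{g_v}$, with $z^v$ new. They express the initial facts. Write $x,\bar x$ for the two variables of $g_*$, take them as ports, and let $Q:=p(a,b,\dots)$.

If Max wins, then item~1 of Lemma~\ref{lem-horn} forces $x_0=\bar x_0$ for large $m$, so $Q$ terminates. If Min wins, apply item~2 with the value $b$ for $\bar x_0$ and the value $a$ elsewhere. Each system $\{Q=H_0\}\cup E_m$ then has a solution in arbitrary trees, hence one in rational trees, so $Q$ loops.

For modes, take $x$ as the only port, add the link $\bar x\link{1}f(\bar x,a)$, and consider the mode $\{1\}$. If Max wins, then for large $m$ the value of $x_0=\bar x_0$ has depth at least $m$, so no finite ground input loops. If Min wins, apply item~2 with the value $a$ for $x_0$ and the infinite tree $t=f(t,a)$ elsewhere. Then $p(a,\dots)$ loops. \qed
\end{proof}

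\section{Examples}

We work over finite trees.

\begin{example}
For $p(f(x),y)\leftarrow p(x,g(y))$, the limit tree is $p(f(f(\cdots)),y_0)$. A linear query $p(s,t)$ loops iff $s$ has the form $f(\cdots f(z)\cdots)$, with $z$ a variable and zero or more occurrences of $f$. We have $J=\{1\}$. The second argument, which is neutral in the sense of \cite{PM02}, appears in $\tau$ as a variable with a single occurrence. \qed
\end{example}

\begin{example}
For the clause $p(x,x)\leftarrow p(f(x),f(x))$ that \cite{PM02} leaves undecided, the limit tree is $p(x_0,x_0)$. By (L3), a linear query $p(s,t)$ loops iff $s$ and $t$ unify. As $J=\emptyset$, no mode terminates. \qed
\end{example}

\begin{example}
The test of \cite{PM02} also misses $\mathit{from}(x,[x|y])\leftarrow\mathit{from}(s(x),y)$: the arguments of the head share a variable, and the body is not more general than the head. The limit tree is $\mathit{from}(x_0,[x_0,s(x_0),s(s(x_0)),\dots])$, which is not rational. Here $J=\{2\}$. \qed
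\end{example}

\begin{example}
Apply Lemma~\ref{lem-links} to the links $u\link{D}x$, $y\link{D'}x$ and $y\link{1}f(y,a)$, with the port $u$. Then $u_0=x_D$, and $x_D$ is tied to some $y_i$ iff $D\geq D'$. So the mode $\{1\}$ terminates iff $D\geq D'$. In the two-sided closure, the first argument has an infinite unfolding in both cases. Thus exact thresholds matter even when they are exponentially large. \qed
\end{example}

\section{Related Works}

The halting problem for one binary clause was shown decidable for ground queries by Schmidt-Schau\ss{} \cite{SS88} and for linear queries by Devienne \cite{Dev90}. The latter is the closest earlier work. It introduces weighted graphs with periods, which De Schreye, Verschaetse and Bruynooghe \cite{DVB90} used to study the existence of looping queries. The ideas of Section~\ref{sect-closures} come from these papers. What we add is the efficient computation of the one-sided closure and the complexity results drawn from it. We know of no earlier polynomial bound for linear queries or for modes. Undecidability for arbitrary queries is due to Devienne, Leb\`egue and Routier \cite{DLR93}, who also use a clause to program equations between indexed variables.

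Equations between shifted terms also arise in uniform semi-unification, which is solvable in polynomial time \cite{KMNS91,OS04}, and Lemma~\ref{lem-two} is close to those algorithms. Semi-unification asks for one solution in finite terms for all indices at once. It therefore excludes the infinite branches of the limit tree, which are what makes a mode terminate.

The criteria of Payet and Mesnard \cite{PM02,PM06} are sufficient conditions, and they apply to whole programs and to non-linear queries. Our results can replace their test on an individual binary unfolding when the queries of interest are linear moded queries. Payet's recent work \cite{Payet25} addresses non-periodic derivations, which we do not treat. Shen, De Schreye and Voets \cite[Lemma~4.2]{SDV09} show that an infinite derivation without an infinite moded instance must instantiate some input variable forever. Condition (L2) is the form that this observation takes for one clause.

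The representation of Boolean gates by pairs of terms is due to Dwork, Kanellakis and Mitchell \cite{DKM84}. Section~\ref{sect-lower} combines it with delays written in binary. Lemma~\ref{lem-solved} is a standard elimination argument, in the style of Gauss and Euclid.

\section{Conclusion}

For one binary clause, the optimal termination condition is either true or a disjunction of conditions ``argument $j$ is ground'', and it can be computed in polynomial time. The same bound holds for all linear moded queries. Repeating an input variable, or asking for the number of steps, raises the complexity to EXPTIME. Dropping the occur check makes the problem equivalent to mean-payoff games.

These results concern one clause or one given cycle of clauses. They do not tell how to find the relevant cycles of a larger program. Another question that remains is the complexity of halting for arbitrary queries when the head of the clause is linear, a case known to be decidable \cite{DLPRW96}.

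\begin{thebibliography}{99}

\bibitem{Apt97}
K.~R. Apt.
\newblock {\em From Logic Programming to Prolog}.
\newblock Prentice Hall, 1997.

\bibitem{BNR08}
M.~Bezem, R.~Nieuwenhuis, and E.~Rodr\'{\i}guez-Carbonell.
\newblock The max-atom problem and its relevance.
\newblock In {\em Proc. of LPAR}, volume 5330 of {\em LNCS}. Springer, 2008.

\bibitem{Col82}
A.~Colmerauer.
\newblock Prolog and infinite trees.
\newblock In K.~L. Clark and S.-\AA. T\"arnlund, editors, {\em Logic Programming}. Academic Press, 1982.

\bibitem{Comin26}
C.~Comin.
\newblock Explicit strongly polynomial bounds for mean-payoff and parity games.
\newblock arXiv:2612.09645, 2026.

\bibitem{DVB90}
D.~De~Schreye, K.~Verschaetse, and M.~Bruynooghe.
\newblock A practical technique for detecting non-terminating queries for a restricted class of Horn clauses, using directed, weighted graphs.
\newblock In {\em Proc. of ICLP}. MIT Press, 1990.

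\bibitem{Dev90}
P.~Devienne.
\newblock Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming.
\newblock {\em Theoretical Computer Science}, 75:157--215, 1990.

\bibitem{DLPRW96}
P.~Devienne, P.~Leb\`egue, A.~Parrain, J.-C. Routier, and J.~W\"urtz.
\newblock Smallest Horn clause programs.
\newblock {\em Journal of Logic Programming}, 27(3), 1996.

\bibitem{DLR93}
P.~Devienne, P.~Leb\`egue, and J.-C. Routier.
\newblock Halting problem of one binary Horn clause is undecidable.
\newblock In {\em Proc. of STACS}, volume 665 of {\em LNCS}. Springer, 1993.

\bibitem{DKM84}
C.~Dwork, P.~C. Kanellakis, and J.~C. Mitchell.
\newblock On the sequential nature of unification.
\newblock {\em Journal of Logic Programming}, 1(1):35--50, 1984.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski.
\newblock Positional strategies for mean payoff games.
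\newblock {\em International Journal of Game Theory}, 8:109--113, 1979.

\bibitem{Huet76}
G.~Huet.
\newblock {\em R\'esolution d'\'equations dans des langages d'ordre $1,2,\dots,\omega$}.
\newblock Th\`ese d'\'Etat, Universit\'e Paris VII, 1976.

\bibitem{JLS08}
M.~Jurdzi\'nski, F.~Laroussinie, and J.~Sproston.
\newblock Model checking probabilistic timed automata with one or two clocks.
\newblock {\em Logical Methods in Computer Science}, 4(3), 2008.

\bibitem{KMNS91}
D.~Kapur, D.~Musser, P.~Narendran, and J.~Stillman.
\newblock Semi-unification.
\newblock {\em Theoretical Computer Science}, 81(2), 1991.

\bibitem{MSS04}
R.~H. M\"ohring, M.~Skutella, and F.~Stork.
\newblock Scheduling with AND/OR precedence constraints.
\newblock {\em SIAM Journal on Computing}, 33(2), 2004.

\bibitem{OS04}
A.~Oliart and W.~Snyder.
\newblock Fast algorithms for uniform semi-unification.
\newblock {\em Journal of Symbolic Computation}, 37(4), 2004.

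\bibitem{PW78}
M.~S. Paterson and M.~N. Wegman.
\newblock Linear unification.
\newblock {\em Journal of Computer and System Sciences}, 16(2):158--167, 1978.

\bibitem{Payet25}
E.~Payet.
\newblock Non-termination of logic programs using patterns.
\newblock arXiv:2507.09390, 2025.

\bibitem{PM02}
E.~Payet and F.~Mesnard.
\newblock A generalization of the lifting lemma for logic programming.
\newblock arXiv:cs/0212026, 2002.

\bibitem{PM06}
E.~Payet and F.~Mesnard.
\newblock Nontermination inference of logic programs.
\newblock {\em ACM Transactions on Programming Languages and Systems}, 28(2), 2006.

\bibitem{SS88}
M.~Schmidt-Schau\ss.
\newblock Implication of clauses is undecidable.
\newblock {\em Theoretical Computer Science}, 59:287--296, 1988.

\bibitem{SDV09}
Y.-D. Shen, D.~De~Schreye, and D.~Voets.
\newblock Termination prediction for general logic programs.
\newblock arXiv:0905.2004, 2009.

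\end{thebibliography}

\section*{Appendix 1}

\subsection*{Proof of Lemma~\ref{lem-two}}

A triple $(u,v,\delta)$ stands for the pairs $((u,i),(v,i+\delta))$ with $i\in\ZZ$. We maintain families, offsets and periods that describe the equivalence relation generated by the triples added so far. Initially the families are singletons and all numbers are $0$. To add $(u,v,\delta)$, let $e:=\off(u)-\off(v)-\delta$.
\begin{itemize}
\item If $u$ and $v$ are in the same family, replace its period by the gcd of that period and $e$.
\item Otherwise, add $e$ to all offsets in the family of $v$, merge the two families, and take the gcd of their periods.
\end{itemize}

First add $(B,H,1)$. Then consider terms $u=f(u^1,\dots,u^r)$ and $v=f(v^1,\dots,v^r)$, possibly equal, in the same family $F$. As long as one of the triples
\[(u^k,v^k,\off(u)-\off(v))\qquad\text{or}\qquad(v^k,v^k,\per(F))\]
is not yet implied for some such $u,v,k$, add it. Each of these triples follows by decomposition. When all of them are implied, the relation is closed under decomposition, and so it is $\equiv$.

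There are fewer than $n$ merges, and triples of the second kind cause none. If the offsets are bounded in absolute value by $K\geq1$ before a merge, then they are bounded by $5K$ after it. Hence offsets and periods never exceed $5^n$ in absolute value. An addition that is not a merge makes a period non-zero or replaces a non-zero period by a proper divisor. This happens $O(n)$ times for each of the fewer than $2n$ families ever formed. So there are $O(n^2)$ additions, on numbers of $O(n)$ bits. \qed

\subsection*{Proof of Lemma~\ref{lem-solved}}

Pairs with two identical nodes are discarded throughout. Call $((v,i),(v,i+d))$, with $d>0$, a \emph{loop} with start $i$ and step $d$.

Two loops at $v$, with starts $i\leq i'$ and steps $d,d'$, can be replaced by one loop with start $i$ and step $g:=\gcd(d,d')$. The new loop clearly implies the old ones. Conversely, write $g=\alpha d'-\beta d$ with $\alpha,\beta\geq0$. From $(v,i)$, go up by a multiple of $d$ large enough to pass $i'$, then up by $\alpha d'$, down by $\beta d$, and down by the first multiple. This leads to $(v,i+g)$.

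We eliminate the elements of $V$ from the greatest to the least. When $v$ is treated, the remaining pairs mention only elements $u\leq v$. Merge the loops at $v$. If no pair connects $v$ to a smaller element, then output the loop, if there is one, oriented downwards, and remove it.

Otherwise, choose a pair $((v,h),(u,j))$ with $u<v$ and $h$ least. Suppose that there is a loop at $v$ with start $i<h$ and step $g$. Take $e$ with $0\leq e<g$ such that $g$ divides $h+e-i$. The pair $((v,i),(u,j+e))$ is implied; add it and choose it instead.

In either case, the index of $v$ in the chosen pair is now the least with which $v$ occurs in any remaining pair. Output the chosen pair, remove it, and use it as a rule to rewrite all other occurrences of $v$ in the remaining pairs.

These operations preserve the relation generated by the output and the remaining pairs together. They do not increase the number of remaining pairs, and the treatment of one $v$ multiplies the largest index by at most $3$. The output is a solved form. \qed

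\section*{Appendix 2: The One-Sided Closure from an Oracle for Mean-Payoff Games}

We prove Proposition~\ref{prop-rational}.

\subsection*{Context}

An \emph{equality} is an ordered pair $((u,i),(v,j))$ of nodes of $V\times\NN$. Its \emph{type} is $(u,v,j-i)$. The relation $\approx$ consists of the equalities derivable from the \emph{axioms} (reflexive pairs and root pairs) by the \emph{equality rules} (symmetry, transitivity and decomposition).

In a periodic family infinitely many types occur. We show that polynomially many of them suffice, and that they can be found in polynomially many rounds.

\subsection*{Technical Definitions and Lemmas}

Call a node $\mu$ \emph{recurrent} if $\mu\approx\mu+d$ for some $d>0$. Then $\mu\approx\mu+kd$ for all $k\geq0$, and the family of $\mu$ is periodic.

\begin{lemma}\label{lem-rec}
If $\mu$ and $\nu$ are recurrent and $\mu\equiv\nu$, then $\mu\approx\nu$.
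\end{lemma}
\begin{proof}
Let $s$ be a large common multiple of the two numbers $d$. By Lemma~\ref{lem-shift}, $\mu\approx\mu+s\approx\nu+s\approx\nu$. \qed
\end{proof}

\begin{definition}[Saturation]
Let $P$ be a finite set of types that contains those of the axioms. Let a set of \emph{marked} nodes be given, closed under $\mu\mapsto\mu+1$. \emph{Saturation} derives equalities from the axioms by the equality rules, keeping only conclusions whose type is in $P$. It also marks nodes by the following rules:
\begin{itemize}
\item \textup{\textbf{(M1)}} if $(\mu,(v,j))$ and $(\mu,(v,j'))$ are derived and $j\neq j'$, mark $\mu$;
\item \textup{\textbf{(M2)}} if one node of a derived equality is marked, mark the other;
\item \textup{\textbf{(M3)}} mark the children of each marked node.
\end{itemize}
After saturation, a derived equality is \emph{live} if its nodes are unmarked. A type is \emph{live} if some live equality has that type.
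\end{definition}

\begin{lemma}\label{lem-live}
\begin{enumerate}
\item If the nodes marked initially are recurrent, then so are all marked nodes.
\item All equalities used in a derivation of a live equality are live.
\item There are at most $n^2$ live types.
\end{enumerate}
\end{lemma}
\begin{proof}
In (M1), with $j'=j+d$ and $d>0$, we have $\mu+d\approx(v,j')\approx\mu$. For (M2), if $\nu\approx\mu\approx\mu+d$, then $\nu+d\approx\mu+d\approx\nu$. For (M3), use decomposition. This gives item~1.

By (M2) and (M3), if a premise of an equality rule has a marked node, then so has the conclusion. This gives item~2.

Suppose that $((u,i),(v,i+\delta))$ and $((u,i'),(v,i'+\delta'))$ are derived, with $i\leq i'$ and $\delta\neq\delta'$. Derivations can be shifted upwards, so $((u,i'),(v,i'+\delta))$ is derived too, and (M1) marks $(u,i')$. Hence each pair $(u,v)$ has at most one live type. \qed
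\end{proof}

\begin{lemma}\label{lem-saturate}
Saturation can be carried out in polynomial time with an oracle for MPG, each set of equalities of one type, and each set of marked nodes $(v,i)$ with the same $v$, being represented by its least index.
\end{lemma}
\begin{proof}
Regard a type $(u,v,\delta)\in P$ as a predicate that holds at $i$ when $((u,i),(v,i+\delta))$ is derived. Take a further predicate for each $v$, which holds at $i$ when $(v,i)$ is marked. The axioms and the initial marks have the form ``$X(i)$ for all $i\geq k$''. Every rule has the form
\[Y(i-k)\wedge Z(i-k')\rightarrow X(i)\qquad(i\in\ZZ)\;,\]
possibly with its two premises equal. There are polynomially many rules. No side condition is needed, since the nodes of a conclusion have non-negative indices whenever those of the premises do.

Each predicate $X$ holds either nowhere or exactly from some $t_X\in\NN$ on. The predicates that hold somewhere are found by ignoring the indices and applying the rules as propositional Horn clauses. Discard the other predicates and the rules that mention them. Following this propositional computation shows that each $t_X$ is at most the number of predicates times the largest absolute value of a constant.

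For any integers $t_X$, the half-lines $[t_X,\infty)$ satisfy the axioms and rules iff the corresponding inequalities
\[t_X\leq k\qquad\text{and}\qquad t_X\leq\max(t_Y+k,t_Z+k')\]
hold. Saturation yields the least such half-lines, hence the greatest solution. Each of its coordinates is found by binary search, testing solvability with one additional constraint $h\leq t_X$. Take a new unknown $t_0$ to stand for $0$, and write $t_X\leq t_0+k$ and $t_0\leq t_X-h$. The system then has the form~(\ref{eq-maxatom}), and any solution can be translated so that $t_0=0$. So the oracle decides each test. \qed
\end{proof}

\subsection*{Finding the Types}

Start with $A_0:=\emptyset$ and no marked node. In round $r\geq1$, let $P_r$ consist of
\begin{itemize}
\item the types in $A_{r-1}$ and the types of the axioms;
\item the types of the conclusions of one application of an equality rule to premises whose types are in $A_{r-1}$.
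\end{itemize}
Saturate with $P_r$, starting from the marks of the preceding round, and let $A_r$ be the set of live types. Stop after round $R:=n^2+1$.

By Lemma~\ref{lem-live}, each $P_r$ has polynomial size. The largest $|\delta|$ in a type at most doubles from one round to the next. By the bound in the proof of Lemma~\ref{lem-saturate}, each round multiplies the largest number in use by a polynomial factor. So the whole computation takes polynomial time.

\begin{lemma}\label{lem-stable}
$A_R\subseteq A_{R-1}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be an equality that is live in round $R$. List the equalities used in one of its derivations in that round, premises before conclusions. By Lemma~\ref{lem-live}, they are all live in round $R$. So they have at most $n^2$ types, say $\sigma_1,\dots,\sigma_q$ in order of first appearance. Marks are never removed, so the nodes of these equalities are unmarked in every round.

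We show by induction on $j\leq R$ that round $j$ derives all equalities that precede the first one of type $\sigma_{j+1}$, and the whole list if $j\geq q$. For $j=0$ there is nothing to prove.

Let $1\leq j\leq q$. The equalities before the first one of type $\sigma_j$ are derived in round $j-1$ and are live there. So $\sigma_1,\dots,\sigma_{j-1}\in A_{j-1}$. The first equality of type $\sigma_j$ is an axiom or follows from earlier ones by one rule. Hence $\sigma_1,\dots,\sigma_j\in P_j$, and the assertion follows. For $j>q$, all the types are already in $A_{j-1}$.

As $R-1\geq q$, the equality $\varphi$ is derived and live in round $R-1$. \qed
\end{proof}

\subsection*{Epilogue}

Consider the outcome of round $R$. Let $\sim$ consist of the live equalities and of all pairs $(\mu,\nu)$ of marked nodes with $\mu\equiv\nu$. By Lemmas~\ref{lem-rec} and~\ref{lem-live}, it is contained in $\approx$. By (M2), it contains every derived equality, and in particular the axioms.

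The relation $\sim$ is closed under the equality rules. Indeed, the two premises of transitivity share a node, so the premises of any rule are either all live or all pairs of marked nodes. In the first case their types are in $A_R\subseteq A_{R-1}$. So the type of the conclusion is in $P_R$, and the conclusion is derived. In the second case the conclusion is a pair of $\equiv$-equivalent marked nodes, by (M3) if the rule is decomposition. Therefore $\sim$ equals $\approx$.

It remains to list generators. Let $h_v$ be the least index at which $v$ is marked, if there is one. The family of $v$ then has a period $d>0$. Let $G$ consist of
\begin{itemize}
\item the derived equality of least index of each type in $P_R$ that has one;
\item the pair $((v,h_v),(v,h_v+d))$, whenever $h_v$ is defined;
\item for $u,v$ in the same family with $h_u$ and $h_v$ defined, the pair $((u,h_u),(v,j))$ such that $h_v\leq j<h_v+d$ and $(u,h_u)\equiv(v,j)$.
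\end{itemize}
All these pairs are in $\approx$. The shifts of those of the first kind include all live equalities. The other two kinds generate all $\equiv$-equivalent pairs of marked nodes. So $\sim_G$ equals $\approx$, and Lemma~\ref{lem-solved} provides the solved form. \qed

\end{document}
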